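# Short proofs of the convergence theorems for the affine scaling method ASP

Claude

*Autonomous unpublished manuscript*

**Abstract** Hager and Zhang (Comput. Optim. Appl. 59:163–183, 2014) showed that their affine scaling method ASP, run with unit steps and Barzilai–Borwein parameters from a strictly feasible point, is locally R-linearly convergent at a nondegenerate minimizer of a $C^2$ function where the second-order sufficient condition holds. We give a self-contained proof consisting of a one-step estimate and one induction. It needs strict complementarity, but not the rank condition of the original theorem. We also shorten the proof of their theorem on quadratic programs and improve its sublinear rate to a linear one. The hypotheses there are unchanged: an objective bounded below on the feasible set, an Armijo line search, and parameters in a compact positive interval.

**Keywords** Interior point · Affine scaling · Barzilai–Borwein method · Linear convergence · Quadratic programming · Polyhedral constraints

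## 1 Introduction

We study an interior point method for the problem

$$\min\{f(x):x\in\Omega\},\qquad \Omega=\{x\in\mathbb R^n: Ax=b,\ x\ge 0\}.\tag{1.1}$$

Here $f$ is continuously differentiable, $A\in\mathbb R^{m\times n}$ has rank $m$, and the set $\Omega^\circ=\{x\in\Omega:x>0\}$ is nonempty.

Affine scaling goes back to Dikin [5]. A scaling suited to Barzilai–Borwein (BB) steps [2] was introduced for bound constraints in [8] and extended to one linear equation in [6]. Hager and Zhang [9] extended it to (1.1), called the method ASP, and proved two rate theorems. Our main subject is the local R-linear convergence of the unit step iteration [9, Theorem 5.6]. We also treat the sublinear rate for quadratic objectives [9, Theorem 4.2].

The proof of the local theorem in [9] has four stages. The multiplier is estimated by the implicit function theorem. The local convergence theorem of [3] is applied to an auxiliary unconstrained BB sequence. The two sequences are compared over a block of iterations, and the blocks are then joined. For the last two stages the reader is referred to [8]. Comparison over blocks is also the technique in the recent work of Yang and Yuan [14], who obtain the sharp local rate of unconstrained BB.

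The proof below uses no multiplier estimate, auxiliary sequence, or earlier convergence theorem. It starts from the observation that an ASP step satisfies the optimality conditions of a gradient projection step, apart from a quadratic error in complementarity. One inner product then gives all the estimates that involve the constraints. The rate follows by induction on the ASP iterates themselves.

The induction adapts an argument for unconstrained quadratics. Raydan [12] and Dai and Liao [4] controlled the eigencomponents of the BB error in order of increasing eigenvalue. Li and Sun [10] shortened this by giving each component its own geometric bound, and we follow their idea. A related bound for linear recursions under a one-sided stepsize condition, with the same case distinction as ours, is [16, Lemma 15]. A compactness proof for quadratics appears in [15]. What we add is that the componentwise bounds can absorb the errors due to both the nonlinearity and the constraints.

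For quadratic programs, [9] follows Tseng, Bomze and Schachinger [13]: the indices are split into two groups, and the iterate is compared with a solution of an associated linear system. This is in the spirit of the error bound analysis of Luo and Tseng [11]. We keep the plan but split the indices differently. The fractional exponents and the continuity theorem for polyhedral multifunctions used in [9] then become unnecessary, and the rate becomes linear.

Section 2 describes the method and shows that its search direction always exists, which is a standing assumption in [9]. Section 3 treats the line search, and Sect. 4 treats quadratic programs. Section 5, which depends only on Sect. 2, proves the local theorem.

**Notation** The gradient of $f$ is the column vector $g(x)$, and $g_k=g(x_k)$, $g^*=g(x^*)$. The $i$-th component of $x_k$ is $x_{ki}$, and $x_J$ is the subvector indexed by $J$. We write $t^+=\max\{t,0\}$. The norm is Euclidean, and $c$ is a generic positive constant independent of $k$. A point $x^*\in\Omega$ is a KKT point if for some $\mu^*$ the vector $\nu^*=g^*-A^{\mathsf T}\mu^*$ satisfies $\nu^*\ge0$ and $\nu^{*\mathsf T}x^*=0$.

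## 2 The ASP method

Given $x\in\Omega^\circ$ and $\lambda>0$, the ASP direction $d$ is defined by

$$d_i=-\frac{x_it_i}{\lambda x_i+t_i^+},\qquad t=g(x)-A^{\mathsf T}\mu,\tag{2.1}$$

where $\mu$ is chosen so that $Ad=0$. Put $u=x+d$. Then $u_i=x_i-t_i/\lambda$ if $t_i\le0$, and $u_i=\lambda x_i^2/(\lambda x_i+t_i)$ if $t_i>0$. Thus $t_i\mapsto u_i$ is a bijection from $\mathbb R$ onto $(0,\infty)$, and its inverse is

$$t_i=-\lambda(u_i-x_i)\max\{1,x_i/u_i\}.\tag{2.2}$$

This formula exhibits $u$ as an interior gradient step of the kind studied by Auslender and Teboulle [1], which settles the question of existence.

**Proposition 2.1** *For every $x\in\Omega^\circ$ and $\lambda>0$, exactly one $\mu$ gives $Ad=0$. For this $\mu$ we have $u\in\Omega^\circ$.*

*Proof* Let $\phi_i(s)=\int_{x_i}^s(\sigma-x_i)\max\{1,x_i/\sigma\}\,d\sigma$ for $s>0$. This function is strictly convex, is at least $(s-x_i)^2/2$, and tends to infinity as $s\downarrow0$. Hence $g(x)^{\mathsf T}u+\lambda\sum_i\phi_i(u_i)$ has a unique minimizer over $u\in\Omega^\circ$. The Lagrange condition that characterizes the minimizer is (2.2). The multiplier is unique since $A$ has rank $m$. □

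**Lemma 2.2** *Define $\nu=t+\lambda d$, $D=-g(x)^{\mathsf T}d$, and $J=\{i:t_i>\lambda x_i\}$. Then*

$$\nu_iu_i=\lambda\,(\min\{d_i,0\})^2\quad\text{for all } i,\tag{2.3}$$

$$D=\sum_i|t_i||d_i|\ge\lambda\|d\|^2,\tag{2.4}$$

$$x_i\le2|d_i|\ \text{ for } i\in J,\qquad |t_i|\le2\lambda|d_i|\ \text{ for } i\notin J.\tag{2.5}$$

*Proof* By (2.2), $\nu_i=0$ if $d_i\ge0$, and $\nu_i=\lambda d_i(1-x_i/u_i)=\lambda d_i^2/u_i$ otherwise. This is (2.3). Since $Ad=0$, we have $D=-t^{\mathsf T}d$. Also $t_id_i\le0$ and $|t_i|\ge\lambda|d_i|$, which gives (2.4). Finally, the denominator in (2.1) is at most $2t_i$ for $i\in J$ and at most $2\lambda x_i$ for $i\notin J$, which gives (2.5). □

The method starts from $x_1\in\Omega^\circ$ and sets $x_{k+1}=x_k+s_kd_k$ with $s_k\in(0,1]$, so all iterates lie in $\Omega^\circ$. A subscript $k$ on $d,t,\mu,D,J$ refers to $x=x_k$ and $\lambda=\lambda_k$. The method stops if $d_k=0$, in which case $t_k=0$ and $x_k$ is a KKT point. As in the rate theorems of [9], we assume throughout that

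$$0<\lambda_{\min}\le\lambda_k\le\lambda_{\max}<\infty.\tag{2.6}$$

In the *unit step* version, $s_k=1$. In the *line search* version, $\alpha,\beta\in(0,1)$ and an integer $M\ge0$ are fixed, and $s_k$ is the largest $s\in\{1,\beta,\beta^2,\dots\}$ such that

$$f(x_k+sd_k)\le f_k^R-\alpha sD_k,\qquad f_k^R=\max\{f(x_j):\max\{1,k-M\}\le j\le k\}.$$

The case $M=0$ is the Armijo rule.

## 3 Global convergence

The two lemmas of this section are used in Sect. 4. They also yield Theorems 3.4 and 3.5 of [9], without the rank condition imposed in the latter.

**Lemma 3.1** *If $g$ is Lipschitz continuous on $\Omega$, then there is $\kappa>0$ such that the line search version satisfies*

$$f(x_{k+1})\le f_k^R-\kappa D_k\quad\text{for all } k.\tag{3.1}$$

*Proof* Let $L>0$ be a Lipschitz constant. By (2.4), for $s\in(0,1]$,

$$f(x_k+sd_k)\le f(x_k)-sD_k\Big(1-\frac{Ls}{2\lambda_{\min}}\Big).$$

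So every trial step $s\le2(1-\alpha)\lambda_{\min}/L$ is accepted, and $s_k$ is bounded away from zero. □

**Lemma 3.2** *If $x_k\to x^*$ and $d_k\to0$ along a subsequence, then $x^*$ is a KKT point.*

*Proof* Pass to a further subsequence on which $J_k$ is a fixed set $J$. By (2.5), $x^*_J=0$ and $t_{ki}\to0$ for $i\notin J$, while $t_{ki}>0$ for $i\in J$. Since $g_k=A^{\mathsf T}\mu_k+t_k$, the vector $g^*$ lies in the closure of

$$\{A^{\mathsf T}\mu+\nu:\ \mu\in\mathbb R^m,\ \nu\ge0,\ \nu_i=0\text{ for }i\notin J\}.$$

This cone is finitely generated, hence closed, so it contains $g^*$. □

**Theorem 3.3** *Suppose that (2.6) holds, $g$ is Lipschitz continuous on $\Omega$, and $\{x\in\Omega:f(x)\le f(x_1)\}$ is bounded. If the line search version does not stop, then $d_k\to0$ and every cluster point of the iterates is a KKT point.*

*Proof* We use the argument of Grippo, Lampariello and Lucidi [7]. By (3.1), $f_k^R$ is nonincreasing. The iterates therefore stay in a compact set, and $f_k^R$ has a finite limit $f^*$.

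Suppose that $f(x_j)\to f^*$ along a sequence of indices $j\to\infty$. Along these indices, (3.1) and (2.4) give $d_{j-1}\to0$, and uniform continuity then gives $f(x_{j-1})\to f^*$. Apply this $M+1$ times, starting from indices $j(k)\in[k-M,k]$ with $f(x_{j(k)})=f_k^R$. We obtain $d_{j(k)-i}\to0$ for $1\le i\le M+1$. One of the indices $j(k)-i$ equals $k-M-1$, so $d_k\to0$. Lemma 3.2 completes the proof. □

## 4 Convergence for quadratic programs

Theorem 4.2 of [9] bounds the errors in the objective and in the iterates by $O(k^{-\eta})$ for every $\eta>0$. It identifies the limit as a KKT point under an additional rank condition. The next result contains all of these assertions.

**Theorem 4.1** *Let $f(x)=\frac12x^{\mathsf T}Qx+q^{\mathsf T}x$, with $Q$ symmetric, be bounded below on $\Omega$. Suppose that (2.6) holds and the line search is used with $M=0$. Then either ASP stops at a KKT point, or there are a KKT point $x^*$ and constants $c$ and $\gamma\in(0,1)$ such that, for all $k$,*

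$$0\le f(x_k)-f(x^*)\le c\gamma^{2k},\qquad\|x_k-x^*\|\le c\gamma^k.$$

*Proof* Assume that the method does not stop. By (3.1), $f(x_k)$ decreases to a finite limit $f^*$. With $\Delta_k=f(x_k)-f^*$, (2.4) and (3.1) give

$$\lambda_{\min}\|d_k\|^2\le D_k\le(\Delta_k-\Delta_{k+1})/\kappa\to0.\tag{4.1}$$

Fix a set $J$ that equals $J_k$ for infinitely many $k$, and consider only these $k$. Write the linear equations

$$Ax=b,\qquad x_i=0\ \ (i\in J),\qquad (Qx+q-A^{\mathsf T}\mu)_i=0\ \ (i\notin J)\tag{4.2}$$

as $Bw=a$, where $w=(x,\mu)$. By (2.5), $w_k=(x_k,\mu_k)$ satisfies $\|Bw_k-a\|\le c\|d_k\|\to0$. The range of $B$ is closed, so it contains $a$. With $B^\dagger$ the pseudoinverse, $\bar w_k=w_k-B^\dagger(Bw_k-a)$ therefore solves (4.2), and $\|w_k-\bar w_k\|\le c\|d_k\|$.

Let $(x,\mu)$ and $(\bar x,\bar\mu)$ be any pairs with $Ax=A\bar x=b$. Put $t=Qx+q-A^{\mathsf T}\mu$, and define $\bar t$ likewise. Since $f$ is quadratic,

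$$f(x)-f(\bar x)=\tfrac12(t+\bar t)^{\mathsf T}(x-\bar x).$$

If both pairs solve (4.2), every term of this inner product vanishes. Hence $f$ takes a single value $f_J$ on the solutions of (4.2). For the pairs $w_k$ and $\bar w_k$, the identity reads

$$f(x_k)-f_J=\sum_{i\in J}t_{ki}x_{ki}+\frac12\sum_{i\in J}(\bar t_{ki}-t_{ki})x_{ki}+\frac12\sum_{i\notin J}t_{ki}(x_{ki}-\bar x_{ki}).$$

By (2.4) and (2.5), the first sum lies in $[0,2D_k]$. In the other two sums, each factor is bounded in magnitude by $c\|d_k\|$. Thus $|f(x_k)-f_J|\le cD_k$, and letting $k\to\infty$ shows that $f_J=f^*$.

There are finitely many sets $J$, and for large $k$ the set $J_k$ is one that occurs infinitely often. So for some $C>1$ and all large $k$,

$$\Delta_k\le cD_k\le C(\Delta_k-\Delta_{k+1}).$$

It follows that $\Delta_k\le c\gamma^{2k}$ with $\gamma^2=1-1/C$. By (4.1), $\|x_{k+1}-x_k\|\le\|d_k\|\le c\gamma^k$. Summing the geometric series gives a limit $x^*$ with $\|x_k-x^*\|\le c\gamma^k$. We have $f(x^*)=f^*$ by continuity, and $x^*$ is a KKT point by Lemma 3.2. □

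## 5 Local linear convergence

We now consider the unit step iteration $x_{k+1}=x_k+d_k$ near a KKT point $x^*$. Let

$$\mathcal A=\{i:x_i^*=0\},\qquad F=\{i:x_i^*>0\},\qquad T=\{v:Av=0,\ v_{\mathcal A}=0\}.$$

The assumptions are the following.

**(H1)** For some $\mu^*$, the vector $\nu^*=g^*-A^{\mathsf T}\mu^*$ satisfies $\nu^*_F=0$ and $\nu^*_{\mathcal A}>0$.

**(H2)** $f$ is twice continuously differentiable near $x^*$, and $H=\nabla^2f(x^*)$ is positive definite on $T$.

Theorem 5.6 of [9] assumes (H1), (H2) and (2.6). It also requires the columns of $A$ indexed by $F$ to have rank $m$, and it restricts the safeguard $\lambda_0>0$ in the BB formula

$$\lambda_k=\max\Big\{\lambda_0,\ \frac{(x_k-x_{k-1})^{\mathsf T}(g_k-g_{k-1})}{\|x_k-x_{k-1}\|^2}\Big\}.\tag{5.1}$$

We need neither of these two conditions. Apart from (2.6), the only property of $\lambda_k$ that we use is this: for a fixed integer $p\ge1$ and every $k>p$,

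$$\lambda_k\|d_r\|^2\ge d_r^{\mathsf T}(g_{r+1}-g_r)\quad\text{for some } r \text{ with } k-p\le r<k.\tag{5.2}$$

Formula (5.1) satisfies (5.2) with $p=1$. Its cyclic variant [3] satisfies (5.2) with $p$ equal to the cycle length.

Let $l=\dim T$. By (H2), there is a matrix $N$ whose columns form an orthonormal basis of $T$ and for which

$$N^{\mathsf T}HN=\operatorname{diag}(h_1,\dots,h_l),\qquad0<h_1\le\dots\le h_l.$$

If $l=0$, all conditions on the $h_i$ below are vacuous. The next lemma says that, up to second-order terms, an ASP step lands in $x^*+T$ and its component in $T$ is a gradient step.

**Lemma 5.1** *Assume (H1) and (H2). There is a constant $c_0\ge1$ such that for all $x\in\Omega^\circ$ sufficiently near $x^*$ and all $\lambda\in[\lambda_{\min},\lambda_{\max}]$, the errors $e=x-x^*$ and $e'=x+d-x^*$ satisfy*

$$\|e'\|\le c_0\|e\|,\tag{5.3}$$

$$\|e'-NN^{\mathsf T}e'\|\le c_0\|e\|^2,\tag{5.4}$$

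$$\|N^{\mathsf T}(g(x)-g^*+\lambda d)\|\le c_0\|e\|^2.\tag{5.5}$$

*Proof* Let $u$ and $\nu$ be as in Lemma 2.2. By (2.3), $\nu\ge0$. If $\nu_ie_i'>0$, then $x_i^*<u_i<x_i$, and so

$$\nu_ie'_i\le\nu_iu_i=\lambda d_i^2\le\lambda e_i^2.$$

Consequently $\nu^{\mathsf T}e'\le\lambda\|e\|^2$. By the definitions of $\nu$ and $\nu^*$,

$$\nu-\nu^*=g(x)-g^*+\lambda(e'-e)-A^{\mathsf T}(\mu-\mu^*).\tag{5.6}$$

Take the inner product with $e'$, and use $Ae'=0$ and $\nu^{*\mathsf T}x^*=0$. With $L$ a Lipschitz constant of $g$ near $x^*$, we get

$$\nu^{*\mathsf T}u+\lambda\|e'\|^2\le\lambda\|e\|^2+(\lambda+L)\|e\|\,\|e'\|.$$

Both terms on the left are nonnegative. The bound on the second gives $\|e'\|\le(2+L/\lambda_{\min})\|e\|$, which is (5.3).

The bound on the first term, together with (H1), now gives $\|e'_{\mathcal A}\|=\|u_{\mathcal A}\|\le c\|e\|^2$. On the null space of $A$, the linear map $v\mapsto v_{\mathcal A}$ has kernel $T$. Hence $\|v-NN^{\mathsf T}v\|\le c\|v_{\mathcal A}\|$ on that space, and (5.4) follows.

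Finally, when $x$ is near $x^*$, (5.3) gives $u_i\ge x_i^*/2$ for $i\in F$. So $\|\nu_F\|\le c\|d\|^2\le c\|e\|^2$ by (2.3) and (5.3). Multiply (5.6) by $N^{\mathsf T}$. Since $AN=0$, $\nu_F^*=0$, and the rows of $N$ indexed by $\mathcal A$ vanish, we obtain (5.5). □

**Theorem 5.2** *Assume (H1) and (H2), and fix $\lambda_{\min}$, $\lambda_{\max}$ and $p$. Let $\gamma\in(0,1)$ satisfy $\gamma>1-h_1/\lambda_{\max}$. Then there are $\delta,\eta>0$ with the following property. If $x_1\in\Omega^\circ$, $\|x_1-x^*\|\le\delta$, and the $\lambda_k$ satisfy (2.6) and (5.2), then all unit step iterates satisfy*

$$\|x_k-x^*\|\le\eta\gamma^k\|x_1-x^*\|.\tag{5.7}$$

*In particular, for the BB formula (5.1) with any $\lambda_0>0$, there are $\delta,\eta>0$ and $\gamma\in(0,1)$ such that (5.7) holds for all distinct starting points $x_0$ and $x_1\in\Omega^\circ$ within distance $\delta$ of $x^*$.*

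*Proof* Choose $\theta\in(0,\gamma)$ with $\theta\ge1-h_1/\lambda_{\max}$. Put $e_k=x_k-x^*$, $z_k=N^{\mathsf T}e_k$, and $\rho=\|e_1\|$. We prove by induction on $k$ that

$$|z_{ki}|\le K^i\gamma^k\rho\quad(1\le i\le l),\qquad\|e_k\|\le K^{l+1}\gamma^k\rho.\tag{5.8}$$

Here $K=\max\{2,\ c_0^{p+1}\gamma^{-p-2},\ c_1/\theta\}$, where

$$c_1=\Big(1+\frac{h_l}{\lambda_{\min}}\Big)^{p+1}\frac{h_l}{h_1\gamma^p}\sqrt{\frac{l\,\lambda_{\max}}{\theta\lambda_{\min}}}$$

and $c_1=0$ if $l=0$. The radius $\delta$ is chosen after $K$. To begin with, we take it small enough that Lemma 5.1 applies within distance $K^{l+1}\delta$ of $x^*$. Then (5.3) gives (5.8) for $k\le p+2$.

Now let $k\ge p+2$, assume (5.8) up to index $k$, and put $\tau=\gamma^k\rho$. We write $o(\tau)$ and $o(\tau^2)$ for quantities bounded in norm by $\epsilon(\delta)\tau$ and $\epsilon(\delta)\tau^2$, where $\epsilon(\delta)\to0$ as $\delta\to0$. The function $\epsilon$ may depend on $K$, but not on $k$ or on the particular sequence of iterates and parameters.

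For $k-p-1\le j\le k$, the induction hypothesis gives both $\|e_j\|\le K^{l+1}\gamma^{-p-1}\tau$ and $\|e_j\|\le K^{l+1}\delta$. Hence $\|e_j\|^2=o(\tau)$ and $g_j-g^*=He_j+o(\tau)$. By (5.4),

$$e_j=Nz_j+o(\tau),\qquad k-p\le j\le k+1.\tag{5.9}$$

Since $N^{\mathsf T}d_j=z_{j+1}-z_j$, (5.5) then gives

$$z_{j+1,i}=(1-h_i/\lambda_j)z_{ji}+o(\tau),\qquad k-p\le j\le k.\tag{5.10}$$

Take $r$ from (5.2), and define $w\in\mathbb R^l$ by $w_i=-h_iz_{ri}/\lambda_r$. Then $\|w\|\le cK^{l+1}\tau$. By (5.9) and (5.10), $d_r=Nw+o(\tau)$, and so $g_{r+1}-g_r=HNw+o(\tau)$. Substituting in (5.2) and multiplying by $\lambda_r^2$, we obtain

$$\sum_{a=1}^l(h_a-\lambda_k)\,h_a^2z_{ra}^2\le o(\tau^2).\tag{5.11}$$

Fix $i$. We show that either the $i$-th component contracts at step $k$, or it is controlled by the components before it.

*Case 1: $h_i\le(1+\theta)\lambda_k$.* Then $|1-h_i/\lambda_k|\le\theta$, and (5.10) gives

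$$|z_{k+1,i}|\le\theta K^i\tau+o(\tau).\tag{5.12}$$

*Case 2: $h_i>(1+\theta)\lambda_k$.* In (5.11), the terms with $a>i$ are nonnegative, and the coefficient of $z_{ri}^2$ is at least $\theta\lambda_{\min}h_1^2$. For $a<i$, the coefficient of $z_{ra}^2$ is at least $-\lambda_{\max}h_l^2$, and $|z_{ra}|\le K^{i-1}\gamma^{-p}\tau$ by (5.8). Therefore

$$\theta\lambda_{\min}h_1^2\,z_{ri}^2\le l\,\lambda_{\max}h_l^2\,(K^{i-1}\gamma^{-p}\tau)^2+o(\tau^2).$$

Apply (5.10) for $j=r,\dots,k$. There are at most $p+1$ steps, each with a factor of magnitude at most $1+h_l/\lambda_{\min}$. This yields $|z_{k+1,i}|\le c_1K^{i-1}\tau+o(\tau)$. Since $c_1\le\theta K$, (5.12) holds in this case too.

Because $\theta<\gamma$, for small $\delta$ the bound (5.12) implies $|z_{k+1,i}|\le K^i\gamma\tau$ for every $i$. Since $K\ge2$, we have $K+\dots+K^l\le K^{l+1}-K$. So (5.9) gives, again for small $\delta$,

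$$\|e_{k+1}\|\le(K^{l+1}-K)\gamma\tau+o(\tau)\le K^{l+1}\gamma\tau.$$

The conditions on $\delta$ do not depend on $k$. This completes the induction and proves (5.7) with $\eta=K^{l+1}$.

For the last assertion, let $L$ be a Lipschitz constant of $g$ on a ball about $x^*$. Formula (5.1) gives $\lambda_0\le\lambda_k\le\max\{\lambda_0,L\}$ whenever $x_{k-1}$ and $x_k$ lie in this ball. The induction uses (2.6) at index $k$ only after $x_1,\dots,x_k$ have been placed within distance $K^{l+1}\delta$ of $x^*$. It therefore applies with $\lambda_{\min}=\lambda_0$, $\lambda_{\max}=\max\{\lambda_0,L\}$ and $p=1$, once $\delta$ is small enough. □

## 6 Conclusions

Both rate theorems of [9] were derived from the elementary relations in Lemma 2.2. Under strict complementarity and the second-order sufficient condition, the unit step BB iteration converges R-linearly from nearby strictly feasible points, with no rank condition on the free columns of $A$. The factor $\gamma$ obtained here is not claimed to be sharp. For a quadratic objective that is bounded below on $\Omega$, the Armijo version with parameters satisfying (2.6) converges R-linearly to a KKT point, with no convexity or nondegeneracy assumption. Like the theorems of [9], these results are stated for the standard form (1.1). We did not consider the rate of the line search version for nonquadratic objectives.

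## References

1. Auslender, A., Teboulle, M.: Interior gradient and proximal methods for convex and conic optimization. SIAM J. Optim. **16**, 697–725 (2006)
2. Barzilai, J., Borwein, J.M.: Two-point step size gradient methods. IMA J. Numer. Anal. **8**, 141–148 (1988)
3. Dai, Y.H., Hager, W.W., Schittkowski, K., Zhang, H.: The cyclic Barzilai–Borwein method for unconstrained optimization. IMA J. Numer. Anal. **26**, 604–627 (2006)
4. Dai, Y.H., Liao, L.Z.: R-linear convergence of the Barzilai and Borwein gradient method. IMA J. Numer. Anal. **22**, 1–10 (2002)
5. Dikin, I.I.: Iterative solution of problems of linear and quadratic programming. Sov. Math. Dokl. **8**, 674–675 (1967)
6. Gonzalez-Lima, M.D., Hager, W.W., Zhang, H.: An affine-scaling interior-point method for continuous knapsack constraints. SIAM J. Optim. **21**, 361–390 (2011)
7. Grippo, L., Lampariello, F., Lucidi, S.: A nonmonotone line search technique for Newton's method. SIAM J. Numer. Anal. **23**, 707–716 (1986)
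8. Hager, W.W., Mair, B.A., Zhang, H.: An affine-scaling interior-point CBB method for box-constrained optimization. Math. Program. **119**, 1–32 (2009)
9. Hager, W.W., Zhang, H.: An affine scaling method for optimization problems with polyhedral constraints. Comput. Optim. Appl. **59**, 163–183 (2014)
10. Li, D., Sun, R.: On a faster R-linear convergence rate of the Barzilai–Borwein method. arXiv:2101.00205 (2021)
11. Luo, Z.Q., Tseng, P.: Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem. SIAM J. Optim. **2**, 43–54 (1992)
12. Raydan, M.: On the Barzilai and Borwein choice of steplength for the gradient method. IMA J. Numer. Anal. **13**, 321–326 (1993)
13. Tseng, P., Bomze, I.M., Schachinger, W.: A first-order interior-point method for linearly constrained smooth optimization. Math. Program. **127**, 399–424 (2011)
14. Yang, S., Yuan, Y.X.: The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces. arXiv:2608.07839 (2026)
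15. Yang, S., Yuan, Y.X.: R-linear convergence of Barzilai–Borwein methods on strictly convex quadratics via closed-cone homogeneous dynamics. arXiv:2609.12100 (2026)
16. It's a TRAP! Transferable-reserve adaptive proximal gradient beyond $1.8/L$ without line search. arXiv:2612.15822 (2026)
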